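\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
\large Algorithms for multiplication of $n\times n$ matrices \\
with the Weyl--Heisenberg group $Z_n\times Z_n$: \\
the exponent $\omega$ and a superquadratic lower bound
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}\noindent
We consider bilinear algorithms for multiplication of complex
$n\times n$ matrices that are invariant under conjugation by the clock
and shift matrices. It is proved that the shortest such algorithm has
length $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix
multiplication, and that for large $n$ this length is at least
$10^{-3}n^2\log\log n$. As a consequence, $\omega$ is determined by a
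scalar functional equation on $Z_n\times Z_n$. The lower bound holds for
the Heisenberg group of any abelian group of order $n$. The upper bound
holds if this abelian group has $o(\log n)$ generators, and in general it
holds with $\omega+1/6$ in place of $\omega$.

({\em MSC classification 68Q25, 68Q17, 20C}).
\end{abstract}

{\bf 1. Introduction.}\ \ One way to look for fast matrix multiplication
algorithms is to prescribe a symmetry group and to consider only the
algorithms invariant under it [3]--[6]. Burichenko [1], [2] did this for
$3\times3$ matrices and a group $S_4\times S_3$, in which $S_4$ is an
irreducible group of monomial matrices. He found that no invariant
algorithm has length $\leq23$. Behind this result stands a general
question: how much is lost by prescribing an irreducible symmetry group?

We study this question, for all $n$, for the group generated by the clock
and shift matrices. We show that nothing is lost in the exponent. We also
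show that the length of the invariant algorithms grows faster than $n^2$,
which is not known for algorithms without symmetry.

The results can be stated in terms of groups and tensors only. Let $K$ be
an abelian group of order $n\geq2$, and let $M=M_n({\mathbb C})$, with
rows and columns indexed by $K$. Put
$$ {\mathcal T}=\sum_{i,j,k\in K}e_{ij}\otimes e_{jk}\otimes e_{ki}
 \in M^{\otimes3}. $$
A {\em decomposition} of ${\mathcal T}$, or an {\em algorithm}, is a finite
set of nonzero tensors $x\otimes y\otimes z$ with sum ${\mathcal T}$. Its
{\em length} is the number of its elements. Let $R(n)$ be the least length
of a decomposition. Then $n^\omega\leq R(n)\leq n^{\omega+o(1)}$, where
$\omega\geq2$ is the exponent of matrix multiplication [7, Ch.~15].

An invertible matrix $W$ defines the transformation
$$ T(W)\colon x\otimes y\otimes z\mapsto
 WxW^{-1}\otimes WyW^{-1}\otimes WzW^{-1}, $$
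which preserves ${\mathcal T}$. Let $\widehat K$ be the character group of
$K$. We write the group $H=K\times\widehat K$ additively, and put
$$ W_u=\sum_{j\in K}\chi(j)\,e_{j,\,j+a}\quad\mbox{for }u=(a,\chi)\in H,
 \qquad A_K=\{T(W_u)\mid u\in H\}. $$
We call $A_K\cong H$ the {\em Heisenberg group} of $K$. If $K=Z_n$ is
cyclic, then $A_K\cong Z_n\times Z_n$ is generated by the conjugations by
the cyclic shift and by the diagonal matrix of $n$-th roots of unity. The
matrices $W_u$ act irreducibly, and by Burnside's theorem no subgroup of
$PGL(n,{\mathbb C})$ of order less than $n^2$ does so.

As in [2], let $B\cong S_3$ be generated by
$$ \rho(x\otimes y\otimes z)=y^t\otimes x^t\otimes z^t,\qquad
 \sigma(x\otimes y\otimes z)=z\otimes x\otimes y. $$
It preserves ${\mathcal T}$. It also normalizes $A_K$, because $\sigma$
commutes with $T(W)$ and $\rho\,T(W_{(a,\chi)})\rho=
T(W_{(a,\overline\chi)})$. So $G_K=A_KB$ is a group of order $6n^2$
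preserving ${\mathcal T}$. Our main result is the following.
\smallskip

{\bf Theorem 1.} {\em For every $\varepsilon>0$ there is a constant $C$
such that the following holds for every abelian group $K$ of order
$n\geq2$.

1) If $K$ is generated by $d$ elements, then ${\mathcal T}$ has a
$G_K$-invariant decomposition of length $\leq C^dn^{\omega+\varepsilon}$.

2) In any case ${\mathcal T}$ has a $G_K$-invariant decomposition of length
$\leq Cn^{\omega+1/6+\varepsilon}$.

In particular, for $K=Z_n$, and more generally for $d=o(\log n)$, the
shortest $A_K$-invariant and $G_K$-invariant decompositions have length
$n^{\omega+o(1)}$.}
\smallskip

The proof gives a description of $\omega$ in which no matrices occur.
\smallskip

{\bf Corollary 2.} {\em Let $m(n)$ be the least $m$ for which there are
functions $f_s,g_s,h_s\colon Z_n\times Z_n\to{\mathbb C}$ such that
$$ \exp(2\pi\sqrt{-1}\,ab'/n)=\sum_{s=1}^m
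 f_s(a,b)\,g_s(a',b')\,h_s(a+a',b+b') $$
for all $a,b,a',b'\in Z_n$. Then
$$ \omega=2+\lim_{n\to\infty}\frac{\log m(n)}{\log n}\,. $$}

Thus $\omega=2$ if and only if $m(n)=n^{o(1)}$. The recent bound
$\omega\leq9/4$ [8] (see also [9]) gives $m(n)\leq n^{1/4+o(1)}$. In the
other direction, a bound $m(n)\geq n^\delta$ for infinitely many $n$ would
imply $\omega\geq2+\delta$.

Our second theorem is a non-existence result. It puts no restriction on the
coefficients of the algorithm or on the lengths of the orbits. All
logarithms are to base~$2$.
\smallskip

{\bf Theorem 3.} {\em There is $n_0$ such that, for every abelian group $K$
of order $n\geq n_0$, every $A_K$-invariant decomposition of
${\mathcal T}$ has length at least $10^{-3}n^2\log\log n$.}
\smallskip

Let us compare this with earlier work. Averaging an algorithm over a group
multiplies its length by at most the order of the group. So groups of
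bounded order do not affect the exponent; for a related statement on the
symmetrized tensor see [10]. For $A_K$ averaging gives only
$n^{\omega+2+o(1)}$, which is worse than the standard algorithm, itself
$A_K$-invariant. Two known infinite families with large groups are Pan's
algorithms of length $n^3/3+O(n^2)$, whose groups are given in [3], and
the $S_{n+1}$-invariant algorithms of length $n^3-n+1$ of Grochow and
Moore [5]. Both have exponent $3$. We do not know of an earlier subcubic
bound for $A_K$-invariant algorithms. For $R(n)$ itself the known lower
bounds are of order $n^2$, see [11]. The bound of order $n^2\log n$ of Raz
[12] concerns a different model, that of circuits with bounded
coefficients.

Several ideas in the proofs are borrowed. The recursion on a batch of
independent problems in Lemma 5 is that of Sch\"onhage [13]. Separating
problems by a set without arithmetic progressions goes back to Coppersmith
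and Winograd [14]. Cohn and Umans [15] passed to independent problems in
order to remove unwanted weights from the tensor ${\mathcal T}$, and the
untwisting lemma of [8], [9] removes such weights without loss in the
exponent. These arguments concern the basis $e_{ij}$ and do not produce
invariant algorithms. The count of monomials in Section~6 is in the style
of Strassen [16]. The main new ingredients are Lemma 7 and the use of the
configuration of Section~5.

We obtain no new bound for $\omega$ or $R(n)$. We also do not know whether
the term $1/6$ can be removed from Theorem 1.2), for instance for
$K=Z_2^k$.
\medskip

{\bf 2. The subspace of invariants and reduction to a scalar equation.}\ \
As in [2], we begin by projecting onto the invariants. For $u=(a,\chi)$ and
$v=(b,\psi)$ in $H$ put
$$ c(u,v)=\psi(a),\qquad [u,v]=c(u,v)/c(v,u). $$
Both functions are multiplicative in each argument, and
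$u\mapsto[u,\cdot\,]$ is an isomorphism of $H$ onto its character group.
Direct multiplication gives
$$ W_uW_v=c(u,v)W_{u+v},\qquad W_gW_uW_g^{-1}=[g,u]W_u. \eqno(1) $$
Also, $\tr W_u=0$ for $u\ne0$. Let
$$ \Delta=\{(u,v,w)\in H^3\mid u+v+w=0\}. $$
Then $\tr(W_uW_vW_w)=0$ outside $\Delta$, and
$$ \tr(W_uW_vW_w)=n\,c(u,v)\,c(-w,w)\quad\mbox{for }(u,v,w)\in\Delta.
 \eqno(2) $$

The matrices $W_u$ form an orthogonal basis of $M$ for the standard
Hermitian product, and each has squared norm $n$. The Hermitian product of
${\mathcal T}$ with $W_u\otimes W_v\otimes W_w$ is
$\overline{\tr(W_uW_vW_w)}$. Therefore
$$ {\mathcal T}=n^{-2}\sum_{(u,v,w)\in\Delta}\overline{c(u,v)\,c(-w,w)}\;
 W_u\otimes W_v\otimes W_w. \eqno(3) $$
By (1), $T(W_g)$ multiplies $W_u\otimes W_v\otimes W_w$ by $[g,u+v+w]$. So
the basis tensors with $(u,v,w)\in\Delta$ span the invariants of $A_K$.
Writing $x=\sum_ux(u)W_u$, and similarly for $y$ and $z$, we get
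$$ \sum_{g\in H}T(W_g)(x\otimes y\otimes z)=
 n^2\sum_{(u,v,w)\in\Delta}x(u)y(v)z(w)\,W_u\otimes W_v\otimes W_w.
 \eqno(4) $$

Let $m(K)$ be the least $m$ for which there are functions
$f_s,g_s,h_s\colon H\to{\mathbb C}$ with
$$ c(u,v)=\sum_{s=1}^mf_s(u)g_s(v)h_s(w)\quad\mbox{for all }
 (u,v,w)\in\Delta. \eqno(5) $$
Replacing $h_s(w)$ by $h_s(-w)$, we see that $m(Z_n)$ is the number $m(n)$
of Corollary~2.
\smallskip

{\bf Proposition 4.} {\em 1) ${\mathcal T}$ has an $A_K$-invariant
decomposition of length $\leq n^2m(K)$, and a $G_K$-invariant decomposition
of length $\leq6n^2m(K)$.

2) Suppose that an $A_K$-invariant decomposition consists of $m$ orbits, of
lengths $n^2/t_1,\ldots,n^2/t_m$. Then there are subgroups $L_s\leq H$ of
index $t_s$ and a solution of (5) in which each of $f_s$, $g_s$, $h_s$
vanishes outside some coset of $L_s$.}
\smallskip

{\bf Proof.} 1) Given a solution of (5), define matrices $x_s,y_s,z_s$ by
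$$ x_s(u)=\overline{f_s(u)},\qquad y_s(v)=\overline{g_s(v)},\qquad
 z_s(w)=n^{-4}\,\overline{h_s(w)\,c(-w,w)}. $$
By (3) and (4), the $mn^2$ tensors $T(W_g)(x_s\otimes y_s\otimes z_s)$ have
sum ${\mathcal T}$. They form an $A_K$-invariant multiset. Their images
under the six elements of $B$, divided by $6$, form a $G_K$-invariant
multiset with the same sum. In either multiset, add together the tensors
lying on the same line through $0$, and discard the zero sums. This gives an
invariant set of no greater length.

2) Let $x_s\otimes y_s\otimes z_s$ represent the $s$-th orbit, and let
$H_s\leq H$ be its stabilizer, so that $|H_s|=t_s$. The sum of the orbit is
$1/t_s$ times the expression (4). Comparing with (3), we obtain (5) with
$$ f_s(u)=\overline{x_s(u)},\qquad g_s(v)=\overline{y_s(v)},\qquad
 h_s(w)=\frac{n^4\,\overline{z_s(w)}}{t_s\,c(-w,w)}\,. $$
The factors of a nonzero decomposable tensor are unique up to scalars. So
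each of $x_s,y_s,z_s$ is a common eigenvector of the conjugations by $W_g$,
$g\in H_s$. By (1), its support lies in a coset of
$L_s=\{u\mid[g,u]=1\mbox{ for all }g\in H_s\}$. This subgroup has index
$t_s$. \hfill $\square$
\smallskip

{\bf Example.} Write $\psi(a)$ as the sum, over $b\in K$, of $\psi(b)$ times
the indicator of $a=b$. This shows that $m(K)\leq n$, and gives an
invariant algorithm of length $\leq n^3$.
\medskip

{\bf 3. Simultaneous rank.}\ \ We shall solve many independent copies of (5)
at once. Let $X_1,X_2,X_3$ be finite sets, let
$\Omega\subseteq X_1\times X_2\times X_3$, and let
$F\colon\Omega\to{\mathbb C}$. For $N\geq1$ let $\rk_NF$ be the least $m$
for which there are functions $f_s,g_s,h_s$ with
$$ \sum_{s=1}^mf_s(x_1,\nu_1)\,g_s(x_2,\nu_2)\,h_s(x_3,\nu_3)=
 F(x)\,\delta(\nu_1,\nu_2,\nu_3) \eqno(6) $$
for all $x=(x_1,x_2,x_3)\in\Omega$ and all
$\nu_1,\nu_2,\nu_3\in\{1,\ldots,N\}$. Here $\delta$ equals $1$ if
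$\nu_1=\nu_2=\nu_3$, and $0$ otherwise. Clearly $\rk_1F\leq\rk_NF$. The
number $m(K)$ is $\rk_1$ of the function $c(u,v)$ on $\Omega=\Delta$.
\smallskip

{\bf Lemma 5.} {\em For any functions $F_1,\ldots,F_k$ on $\Omega$,
$$ \rk_1(F_1\cdots F_k)\leq N\prod_{j=1}^k\lceil\rk_N(F_j)/N\rceil. $$}

{\bf Proof.} The constant function $1$ has $\rk_N\leq N$. So it suffices to
show that
$$ \rk_N(FF')\leq\lceil\rk_N(F)/N\rceil\,\rk_N(F'). $$
Divide the summands of a shortest representation (6) of $F$ into
$\lceil\rk_N(F)/N\rceil$ groups of $N$, adding zero summands if necessary.
Let $f_s,g_s,h_s$, $1\leq s\leq N$, be one group, and let $f'_j,g'_j,h'_j$
be a shortest representation (6) of $F'$. Put
$$ f''_j(x_1,\nu)=\sum_{s=1}^Nf'_j(x_1,s)f_s(x_1,\nu), $$
and define $g''_j$ and $h''_j$ in the same way. For $x\in\Omega$ we get
$$ \sum_jf''_jg''_jh''_j=\sum_{s_1,s_2,s_3}F'(x)\,\delta(s_1,s_2,s_3)\,
 f_{s_1}g_{s_2}h_{s_3}=F'(x)\sum_{s=1}^Nf_sg_sh_s. $$
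Summing over the groups gives a representation (6) of $FF'$.
\hfill $\square$
\smallskip

We shall use fast matrix multiplication only through the following fact.
For $n\times n$ matrices there are linear forms
$\varphi_s,\varphi'_s,\varphi''_s$ such that
$$ \tr(P_1P_2P_3)=\sum_{s=1}^{R(n)}
 \varphi_s(P_1)\,\varphi'_s(P_2)\,\varphi''_s(P_3). $$
So if the right-hand side of (6) can be written as $\tr(P_1P_2P_3)$, with
$P_i$ depending only on $(x_i,\nu_i)$, then $\rk_NF\leq R(n)$.

A {\em tricolored sum-free set} of size $N$ in an abelian group is a family
$(\alpha_\nu,\beta_\nu,\gamma_\nu)$, $1\leq\nu\leq N$, such that
$\alpha_{\nu_1}+\beta_{\nu_2}+\gamma_{\nu_3}=0$ exactly when
$\nu_1=\nu_2=\nu_3$.
\smallskip

{\bf Lemma 6.} {\em If $H=K\times\widehat K$ contains a tricolored sum-free
set of size $N$, then the function $c(u,v)$ on $\Delta$ has
$\rk_N\leq R(n)$.}
\smallskip

{\bf Proof.} For $(u,v,w)\in\Delta$ consider
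$\tr(W_{u+\alpha_{\nu_1}}W_{v+\beta_{\nu_2}}W_{w+\gamma_{\nu_3}})$. It
vanishes unless $\nu_1=\nu_2=\nu_3=\nu$. In that case, by (2), it equals
$$ c(u,v)\cdot c(u,\beta_\nu)\cdot c(\alpha_\nu,v+\beta_\nu)\cdot
 n\,c(-w-\gamma_\nu,w+\gamma_\nu). $$
The last three factors are nonzero, and they depend only on $(u,\nu)$,
$(v,\nu)$ and $(w,\nu)$, respectively. Divide the three matrices by them.
\hfill $\square$
\smallskip

For $K=Z_n$ one can take $N=n^{2-o(1)}$ here, so each of the $N$ copies
costs only $n^{\omega-2+o(1)}$. This does not bound $m(K)$ well, because of
the factor $N$ in Lemma~5. The next lemma treats one digit of the argument
$a$ of $\psi(a)$, with a value of $N$ independent of $n$. Its point is that
the numbers $y_i$ are arbitrary, and need not be roots of unity of small
order.

Let $\ell\geq2$ be an integer. Let $D$ be a nonempty set of integers in the
interval $[0,\ell/2)$ such that $p_1+p_2=2p_3$ with $p_i\in D$ implies
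$p_1=p_2=p_3$. By Behrend's theorem [17] we can take $|D|=\ell^{1-o(1)}$.
We regard a function on $X_i$ also as a function on $\Omega$.
\smallskip

{\bf Lemma 7.} {\em Let $a_i\colon X_i\to\{0,\ldots,\ell-1\}$ and
$y_i\colon X_i\to{\mathbb C}^*$, $i=1,2,3$. Suppose that $y_1y_2y_3=1$ on
$\Omega$, and that $a_1+a_2+a_3$ takes at most $t$ values on $\Omega$. Then,
for $N=|D|^2$,
$$ \rk_N(y_2^{a_1})\leq t^3R(5\ell). $$}

{\bf Proof.} We let $\nu$ run over the pairs $(p,p')\in D\times D$. Let
$\zeta$ be a primitive $\ell$-th root of unity. Fix a value $\tau$ of
$a_1+a_2+a_3$, and define matrices with indices $0,\ldots,5\ell-1$ by
\begin{align*}
 P_1(x_1,\nu)&=\ell^{-1}\zeta^{-p'(a_1+p)}\sum_{0\leq i<\ell}
 (y_1\zeta^{p'})^i\,e_{i,\;i+a_1+p}\,,\\
 P_2(x_2,\nu)&=y_2^{-p}\sum_{0\leq j<3\ell}
 (y_2\zeta^{p'})^j\,e_{j,\;j+a_2+p}\,,\\
 P_3(x_3,\nu)&=\sum_{0\leq i<\ell}
 (y_3\zeta^{-2p'})^i\,e_{i+\tau-a_3+2p,\;i}\,.
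\end{align*}
A matrix unit with an index out of range is taken to be zero. Put
$$ \Theta_\tau=\tr\bigl(P_1(x_1,\nu_1)P_2(x_2,\nu_2)P_3(x_3,\nu_3)\bigr),
 \qquad\nu_i=(p_i,p'_i). $$
This function is a sum of $R(5\ell)$ products of the form occurring in (6).

Suppose that $x\in\Omega$ and $a_1+a_2+a_3=\tau$. Then
$\tau-a_3=a_1+a_2$, so all indices are in range. For $0\leq i<\ell$ the
only nonzero entry in row $i$ of $P_1$ is in column $j=i+a_1+p_1<3\ell$.
Hence the only nonzero entry in row $i$ of $P_1P_2$ is in column
$i+a_1+a_2+p_1+p_2$. The only nonzero entry in column $i$ of $P_3$ is in
row $i+a_1+a_2+2p_3$. So $\Theta_\tau=0$ unless $p_1+p_2=2p_3$, that is,
unless $p_1=p_2=p_3=p$. In that case
$$ \Theta_\tau=y_2^{a_1}\,\zeta^{(p'_2-p'_1)(a_1+p)}\cdot\frac1\ell
 \sum_{0\leq i<\ell}\bigl(y_1y_2y_3\,\zeta^{p'_1+p'_2-2p'_3}\bigr)^i. $$
We have $y_1y_2y_3=1$ and $|p'_1+p'_2-2p'_3|<\ell$. So the last sum is zero
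unless $p'_1=p'_2=p'_3$, and then it equals $\ell$. Thus
$$ \Theta_\tau=y_2^{a_1}\,\delta(\nu_1,\nu_2,\nu_3)\quad
 \mbox{whenever }x\in\Omega\mbox{ and }a_1+a_2+a_3=\tau. $$

Let $Q_\tau$ be a polynomial of degree $<t$ that equals $1$ at $\tau$ and
$0$ at the other values of $a_1+a_2+a_3$ on $\Omega$. Then
$$ \sum_\tau Q_\tau(a_1+a_2+a_3)\,\Theta_\tau=
 y_2^{a_1}\,\delta(\nu_1,\nu_2,\nu_3) $$
for all $x\in\Omega$. Each $Q_\tau(a_1+a_2+a_3)$ is a sum of at most $t^2$
terms of the form $a_1^ia_2^j$ times a polynomial in $a_3$. So the left-hand
side is a sum of at most $t\cdot t^2\cdot R(5\ell)$ products.
\hfill $\square$
\medskip

{\bf 4. The proof of Theorem 1.}\ \ By Proposition 4.1) it suffices to bound
$m(K)$. This is done in the next two propositions.
\smallskip

{\bf Proposition 8.} {\em For every $\varepsilon>0$ there is $C\geq2$ such
that $m(K)\leq C^dn^{\omega-2+\varepsilon}$ for every abelian group $K$ of
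order $n\geq2$ generated by $d$ elements.}
\smallskip

{\bf Proof.} Take $\ell$, $D$ and $N=|D|^2$ as in Lemma 7, and put
$J=\lceil27^3R(5\ell)/N\rceil$. We have $R(5\ell)=\ell^{\omega+o(1)}$ and
$N=\ell^{2-o(1)}$. So we can fix $\ell$, depending only on $\varepsilon$,
such that $J\leq\ell^{\omega-2+\varepsilon}$.

Write $K$ as the direct sum of at most $d$ cyclic groups
$\langle\kappa_i\rangle$ of orders $q_i\geq2$. An element $a\in K$ is
uniquely written as $\sum_ia^{(i)}\kappa_i$ with integers
$0\leq a^{(i)}<q_i$. Let $a^{(i,j)}$, $0\leq j<\lceil\log_\ell q_i\rceil$,
be the digits of $a^{(i)}$ in base $\ell$. Write a point of $\Delta$ as
$((b_1,\chi_1),(b_2,\chi_2),(b_3,\chi_3))$. At this point $c$ has the value
$$ \chi_2(b_1)=\prod_{i,j}\chi_2(\ell^j\kappa_i)^{\,b_1^{(i,j)}}.
 \eqno(7) $$
The number of factors is at most $d+\log_\ell n$.

Fix $i$ and $j$, and put $a_k=b_k^{(i,j)}$ and $y_k=\chi_k(\ell^j\kappa_i)$
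for $k=1,2,3$. Then $y_1y_2y_3=1$ on $\Delta$. The sum
$b_1^{(i)}+b_2^{(i)}+b_3^{(i)}$ is one of $0$, $q_i$, $2q_i$. When these
three numbers are added in base $\ell$, every carry is $0$, $1$ or $2$. The
value of $a_1+a_2+a_3$ is determined by the total sum, the carry into
position $j$ and the carry out of it. So it takes at most $27$ values on
$\Delta$.

By Lemma 7 every factor in (7) has $\rk_N\leq27^3R(5\ell)$. Now Lemma 5
gives
$$ m(K)\leq NJ^{d+\log_\ell n}\leq(NJ)^dn^{\omega-2+\varepsilon}. $$
We take $C=NJ$. \hfill $\square$
\smallskip

For groups with many small cyclic factors we need two published results.
For an integer $q\geq2$ let
$$ \theta_q=\min_{x>0}\,(1+x+\ldots+x^{q-1})\,x^{-(q-1)/3}. $$
First, for fixed $q$ and $j\to\infty$ the group $Z_q^j$ contains tricolored
sum-free sets of size $\theta_q^{\,j-o(j)}$. This is Theorem 2 of [18],
whose proof is completed in [19]. Second, $\theta_q/q$ decreases with $q$
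and has the limit $0.8414\ldots$ [20, Section~4].

It follows that $\theta_q\geq q^{11/12}$ for every prime power $q$. For
$q\geq8$ this holds because $q^{-1/12}\leq2^{-1/4}<0.841$. The remaining
cases are seen from the table.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
\rule{0pt}{3ex} $q$ & $2$ & $3$ & $4$ & $5$ & $7$ \\
\hline
\rule{0pt}{3ex} $\theta_q>$ & $1.889$ & $2.75$ & $3.60$ & $4.45$ & $6.15$ \\
\hline
\rule{0pt}{3ex} $q^{11/12}<$ & $1.888$ & $2.74$ & $3.57$ & $4.38$ & $5.96$ \\
\hline
\end{tabular}
\end{center}

{\bf Proposition 9.} {\em For every $\varepsilon>0$ there is $C'$ such that
$m(K)\leq C'n^{\omega-11/6+\varepsilon}$ for every abelian group $K$ of
order $n$.}
\smallskip

{\bf Proof.} The function $c$ of a direct product is the product of the
functions $c$ of the factors. In particular,
$m(K'\times K'')\leq m(K')m(K'')$.

Fix a prime power $q$, and let $K_0=Z_q^j$. The group
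$K_0\times\widehat K_0\cong Z_q^{2j}$ contains a tricolored sum-free set of
size $N\geq|K_0|^{11/6-o(1)}$ as $j\to\infty$. Also
$N\leq|K_0|^2\leq R(|K_0|)$. So we can fix $j$ such that
$$ \lceil R(|K_0|)/N\rceil\leq2R(|K_0|)/N\leq
 |K_0|^{\omega-11/6+\varepsilon}. $$
Lemmas 5 and 6 give $m(K_0^k)\leq N|K_0^k|^{\omega-11/6+\varepsilon}$ for
all $k$. Any power of $Z_q$ is the product of a power of $K_0$ and a group
of order less than $q^j$. Hence
$$ m(Z_q^k)\leq C_q\,(q^k)^{\omega-11/6+\varepsilon} \eqno(8) $$
for all $k$, with $C_q\geq1$ depending only on $q$ and $\varepsilon$.

Let $C$ be the constant of Proposition 8. Decompose $K$ into cyclic groups
of prime power order, and let $K'$ be the product of those of order greater
than $C^6$. If there are $d$ of them, then $C^d\leq|K'|^{1/6}$, whence
$m(K')\leq|K'|^{\omega-11/6+\varepsilon}$. To the remaining factors apply
(8), once for each prime power $q\leq C^6$. Multiplying these bounds gives
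the statement, with $C'=\prod_qC_q$. \hfill $\square$
\smallskip

Propositions 8 and 9, together with Proposition 4.1), give parts 1) and 2)
of Theorem~1. If $d=o(\log n)$, then $C^d=n^{o(1)}$ for each fixed
$\varepsilon$. Since every decomposition has length at least $n^\omega$, the
last assertion of the theorem follows. This completes the proof of
Theorem~1.

Proposition 4.1) also gives $n^2m(n)\geq R(n)\geq n^\omega$, and
Proposition 8 gives $m(n)\leq n^{\omega-2+o(1)}$. This proves Corollary~2.
\smallskip

{\bf Remark.} For $K=Z_n$ the resulting algorithm has a simple form. The
coordinates $x(u)$ of a matrix $x$ are the Fourier transforms of its $n$
cyclic diagonals. By (1) and (5), the coordinates of the product $xy$ are
$$ \sum_{s=1}^mh_s(-u)\,\bigl((f_sx)*(g_sy)\bigr)(u), $$
where $*$ is the ordinary convolution on $Z_n\times Z_n$, and $f_sx$,
$g_sy$ are pointwise products. So two matrices can be multiplied by
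$n^{\omega-2+o(1)}$ two-dimensional cyclic convolutions with fixed weights.
Each convolution takes $O(n^2\log n)$ operations. Matrix multiplication by a
sum of abelian convolutions was considered in [21], where the bound
$O(n^{2.89})$ is derived from the group-theoretic method of [22]. Unlike in
[21], our weights are precomputed from another fast algorithm, and we make
no claim of practical efficiency.
\medskip

{\bf 5. A configuration of triples.}\ \ We turn to the lower bound. We need
a configuration of vectors that has many more triples with sum zero than
vectors, and on which the values of $c$ are almost independent. We take the
tensor power of a single triple.

Let $\eta_0=(1,0)$, $\eta_1=(0,1)$, $\eta_2=(-1,-1)$, and let
$\Lambda=({\mathbb Z}^2)^{\otimes k}$. This is a free abelian group of rank
$2^k$. For a word $\alpha\in\{0,1,2\}^k$ put
$$ \xi_\alpha=\eta_{\alpha_1}\otimes\ldots\otimes\eta_{\alpha_k}\in\Lambda. $$
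A {\em line} $\lambda$ is a triple of words $(\lambda_0,\lambda_1,\lambda_2)$
that have the letters $0,1,2$, respectively, in some position, and agree in
all other positions. There are $3^k$ words and $E=k3^{k-1}$ lines. For every
line we have $\xi_{\lambda_0}+\xi_{\lambda_1}+\xi_{\lambda_2}=0$.
\smallskip

{\bf Lemma 10.} {\em 1) Each $\xi_\alpha$ belongs to a basis of $\Lambda$.
For each line $\lambda$ the pair $\xi_{\lambda_0},\xi_{\lambda_1}$ is
contained in a basis of $\Lambda$.

2) The $E$ elements $\xi_{\lambda_0}\otimes\xi_{\lambda_1}$ are distinct
members of one basis of $\Lambda\otimes\Lambda$.}
\smallskip

{\bf Proof.} Any two of $\eta_0,\eta_1,\eta_2$ form a basis of
${\mathbb Z}^2$, and a tensor product of bases is a basis. This gives 1).
Next, the four elements
$$ \eta_0\otimes\eta_0,\qquad\eta_1\otimes\eta_1,\qquad
 \eta_2\otimes\eta_2,\qquad\eta_0\otimes\eta_1 $$
form a basis of ${\mathbb Z}^2\otimes{\mathbb Z}^2$. Their $k$-fold products
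form a basis of
$({\mathbb Z}^2\otimes{\mathbb Z}^2)^{\otimes k}\cong\Lambda\otimes\Lambda$.
The elements in 2) are exactly the products in which $\eta_0\otimes\eta_1$
occurs once, and such a product determines the line. \hfill $\square$
\smallskip

Let $\Phi={\rm Hom}(\Lambda,H)\cong H^{2^k}$. For a line $\lambda$ and for a
set $S$ of lines define functions on $\Phi$ by
$$ c_\lambda(\phi)=c(\phi\xi_{\lambda_0},\phi\xi_{\lambda_1}),\qquad
 c_S=\prod_{\lambda\in S}c_\lambda. $$
Their values have absolute value $1$.
\smallskip

{\bf Lemma 11.} {\em Let $\Psi$ be a coset of a subgroup of index $I$ in
$\Phi$, and let $S\ne S'$ be sets of lines. Then the mean of
$c_S\overline{c_{S'}}$ over $\Psi$ has absolute value at most $I/n$.}
\smallskip

{\bf Proof.} The indicator of $\Psi$, multiplied by $I$, is a linear
combination of $I$ characters of $\Phi$ with coefficients of absolute
value~$1$. So it suffices to show that, for every character $\vartheta$ of
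$\Phi$, the mean of $\vartheta\,c_S\overline{c_{S'}}$ over $\Phi$ has
absolute value at most $1/n$.

By Lemma 10.2), the element
$$ Q=\sum_{\lambda\in S}\xi_{\lambda_0}\otimes\xi_{\lambda_1}-
 \sum_{\lambda\in S'}\xi_{\lambda_0}\otimes\xi_{\lambda_1} $$
of $\Lambda\otimes\Lambda$ is not divisible by any prime. By the Smith normal
form there are bases $(b_j)$ and $(b'_j)$ of $\Lambda$ such that
$Q=\sum_jq_j\,b_j\otimes b'_j$, with integers $q_j$ and $q_1=1$.

Write $\phi=(\phi',\phi'')$, where $\phi'\colon\Lambda\to K$ and
$\phi''\colon\Lambda\to\widehat K$. Put $a_j=\phi'(b_j)$ and
$\psi_j=\phi''(b'_j)$. For uniformly random $\phi$ all these elements are
independent and uniform. The map
$(\xi,\xi')\mapsto c(\phi\xi,\phi\xi')=\phi''(\xi')(\phi'(\xi))$ is
multiplicative in each argument, so it factors through
$\Lambda\otimes\Lambda$. Hence
$$ c_S(\phi)\,\overline{c_{S'}(\phi)}=\prod_j\psi_j(q_ja_j). $$
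The character $\vartheta$ has the form $\prod_j\psi_j(\kappa_j)\chi_j(a_j)$
with fixed $\kappa_j\in K$ and $\chi_j\in\widehat K$. Averaging over
$\psi_1$ gives zero unless $a_1=-\kappa_1$, and this event has probability
$1/n$. \hfill $\square$
\medskip

{\bf 6. The proof of Theorem 3.}\ \ Let $n$ be large, and put
$k=\lfloor\frac13\log\log n\rfloor$. Consider an $A_K$-invariant
decomposition of length $\mu n^2$. We shall prove that $\mu\geq k/270$. For
large $n$ this implies the theorem. We may assume that $\mu\leq k$.

Take the solution of (5) given by Proposition 4.2). Then
$\mu=\sum_s1/t_s$. The functions $f_s$, $g_s$, $h_s$ vanish outside cosets
$U_s^0$, $U_s^1$, $U_s^2$, respectively, of the subgroup $L_s$ of index
$t_s$. Put $t=4kE$. Call $s$ {\em long} if $t_s\leq t$, and {\em short}
otherwise; these words refer to the length $n^2/t_s$ of the orbit.

For $\phi\in\Phi$ let $Z(\phi)$ be the set of triples $(s,i,\alpha)$ such
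that $s$ is long, $i\in\{0,1,2\}$, $\alpha$ is a word, and
$\phi\xi_\alpha\in U_s^i$. Call $\phi$ {\em good} if both of the following
conditions hold:

(a) there is no short $s$ and no line $\lambda$ with
$\phi\xi_{\lambda_0}\in U_s^0$ and $\phi\xi_{\lambda_1}\in U_s^1$;

(b) $|Z(\phi)|\leq12\mu3^k$.
\smallskip

{\bf Lemma 12.} {\em If $n$ is large enough, there is a coset $\Psi$ of a
subgroup of index $I\leq2^{-E}n$ in $\Phi$ such that $Z(\phi)$ is the same
for all $\phi\in\Psi$, and at least half of the elements of $\Psi$ are
good.}
\smallskip

{\bf Proof.} Let $\phi\in\Phi$ be uniformly random. By Lemma 10.1), each
$\phi\xi_\alpha$ is uniform in $H$, and each pair
$(\phi\xi_{\lambda_0},\phi\xi_{\lambda_1})$ is uniform in $H^2$. So (a)
fails with probability at most
$$ E\sum_{s\ {\rm short}}t_s^{-2}\leq E\mu/t\leq1/4. $$
The mean of $|Z(\phi)|$ is at most $3\cdot3^k\sum_s1/t_s=3\mu3^k$. By
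Markov's inequality (b) fails with probability at most $1/4$. Thus at least
half of the elements of $\Phi$ are good.

Each long $s$ contributes at least $1/t$ to $\mu$, so there are at most $kt$
of them. The intersection $L$ of the subgroups $L_s$ with $s$ long therefore
has index at most $t^{kt}$ in $H$ (we put $L=H$ if no $s$ is long). The
subgroup ${\rm Hom}(\Lambda,L)$ has index $I\leq t^{kt2^k}$ in $\Phi$, and
$Z(\phi)$ is constant on its cosets. In one of these cosets at least half of
the elements are good. Finally, $t=4k^23^{k-1}$, so
$$ E+\log I\leq E+kt2^k\log t=O(k^46^k). $$
For large $k$ this is at most $8^k\leq\log n$. \hfill $\square$
\smallskip

Now we can finish the proof. Let $\Psi'$ be the set of good elements of
$\Psi$, and let $Z$ be the common value of $Z(\phi)$ on $\Psi$. Let $V$ be
the space spanned by the restrictions to $\Psi'$ of the $2^E$ functions
$c_S$. We estimate $\dim V$ in two ways.

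First consider the Hermitian matrices
$$ \Gamma_{SS'}=\frac1{|\Psi|}\sum_{\phi\in\Psi}
 c_S(\phi)\overline{c_{S'}(\phi)},\qquad
 \Gamma'_{SS'}=\frac1{|\Psi|}\sum_{\phi\in\Psi'}
 c_S(\phi)\overline{c_{S'}(\phi)}. $$
The diagonal entries of $\Gamma$ equal $1$. By Lemmas 11 and 12 its other
entries have absolute value at most $2^{-E}$. So the eigenvalues of $\Gamma$
are at most $2$. Both $\Gamma'$ and $\Gamma-\Gamma'$ are positive
semidefinite, so the eigenvalues of $\Gamma'$ lie between $0$ and $2$. The
trace of $\Gamma'$ is at least $2^{E-1}$, and its rank is $\dim V$. Hence
$$ \dim V\geq2^{E-2}. \eqno(9) $$

Next, to $(s,i,\alpha)\in Z$ assign the function $f_s(\phi\xi_\alpha)$,
$g_s(\phi\xi_\alpha)$ or $h_s(\phi\xi_\alpha)$ of $\phi$, according as $i$
is $0$, $1$ or $2$. For long $s$ and $(s,i,\alpha)\notin Z$ the corresponding
function vanishes on $\Psi$. By (5) and (a), on $\Psi'$ we have
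$$ c_\lambda(\phi)=\sum_{s\ {\rm long}}f_s(\phi\xi_{\lambda_0})\,
 g_s(\phi\xi_{\lambda_1})\,h_s(\phi\xi_{\lambda_2}). $$
So on $\Psi'$ each $c_\lambda$ is a polynomial of degree $\leq3$ in the
$|Z|$ assigned functions, with coefficients independent of $\phi$. Each
$c_S$ is then a polynomial of degree $\leq3E$ in the same functions.
Counting monomials, we obtain
$$ \dim V\leq\binom{3E+|Z|}{|Z|}\leq7^{|Z|}(8/7)^{3E+|Z|}\leq
 (3/2)^E\,8^{|Z|}. \eqno(10) $$
The second inequality comes from the binomial expansion of
$(1+1/7)^{3E+|Z|}$.

It follows from (9) and (10) that $3|Z|\geq E\log(4/3)-2$, which is at least
$2E/5$ for large $k$. On the other hand, (b) gives
$|Z|\leq12\mu3^k=36\mu E/k$. Therefore $108\mu/k\geq2/5$, that is,
$\mu\geq k/270$. All the conditions on the size of $n$ were independent of
$K$ and of the decomposition. This completes the proof of Theorem~3.

\smallskip

\begin{center}\textbf{References}\end{center}

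1. Burichenko V.P., Non-existence of a short algorithm for multiplication of
$3\times3$ matrices with group $S_4\times S_3$ // arXiv: 2211.03404, 2022.

2. Burichenko V.P., Non-existence of a short algorithm for multiplication of
$3\times3$ matrices with group $S_4\times S_3$, II // arXiv preprint,
November 2022.

3. Burichenko V.P., Symmetries of matrix multiplication algorithms. I //
arXiv: 1508.01110, 2015.

4. Chiantini L., Ikenmeyer C., Landsberg J.M., Ottaviani G., The geometry of
rank decompositions of matrix multiplication I: $2\times2$ matrices //
arXiv: 1610.08364, 2016.

5. Grochow J.A., Moore C., Matrix multiplication algorithms from group
orbits // arXiv: 1612.01527, 2016.

6. Ballard G., Ikenmeyer C., Landsberg J.M., Ryder N., The geometry of rank
decompositions of matrix multiplication II: $3\times3$ matrices //
arXiv: 1801.00843, 2018.

7. B\"urgisser P., Clausen M., Shokrollahi M.A., Algebraic complexity theory
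// Springer, 1997.

8. OpenAI, An upper bound of $9/4$ for the matrix multiplication exponent //
Preprint, {\tt github.com/openai/math}, 2026.

9. Li B., Semidirect sums of tensors and the matrix multiplication exponent
// arXiv: 2611.04175, 2026.

10. Chiantini L., Hauenstein J.D., Ikenmeyer C., Landsberg J.M.,
Ottaviani G., Polynomials and the exponent of matrix multiplication //
arXiv: 1706.05074, 2017.

11. Landsberg J.M., New lower bounds for the rank of matrix multiplication
// SIAM J. Comput., 43 (2014), 144--149.

12. Raz R., On the complexity of matrix product // SIAM J. Comput., 32
(2003), 1356--1369.

13. Sch\"onhage A., Partial and total matrix multiplication // SIAM J.
Comput., 10 (1981), 434--455.

14. Coppersmith D., Winograd S., Matrix multiplication via arithmetic
progressions // J. Symbolic Comput., 9 (1990), 251--280.

15. Cohn H., Umans C., Fast matrix multiplication using coherent
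configurations // Proceedings of SODA 2013.

16. Strassen V., Polynomials with rational coefficients which are hard to
compute // SIAM J. Comput., 3 (1974), 128--149.

17. Behrend F.A., On sets of integers which contain no three terms in
arithmetical progression // Proc. Nat. Acad. Sci. USA, 32 (1946), 331--332.

18. Kleinberg R., Sawin W., Speyer D.E., The growth rate of tri-colored
sum-free sets // Discrete Analysis, 2018. See also arXiv: 1607.00047.

19. Pebody L., Proof of a conjecture of Kleinberg--Sawin--Speyer // Discrete
Analysis, 2018:13.

20. Blasiak J., Church T., Cohn H., Grochow J.A., Naslund E., Sawin W.F.,
Umans C., On cap sets and the group-theoretic approach to matrix
multiplication // Discrete Analysis, 2017:3.

21. Uffenheimer Y., Weinstein O., (Approximate) matrix multiplication via
convolutions // arXiv: 2510.22193, 2025.

22. Cohn H., Kleinberg R., Szegedy B., Umans C., Group-theoretic algorithms
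for matrix multiplication // Proceedings of FOCS 2005, 379--388.

\end{document}
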